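# Regret Lower Bounds for Optimistic Planning in Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to learn under a risk-sensitive objective is to plan in an optimistic estimate of the MDP and run the resulting policy. Bastani et al. (2022) state that this algorithm has regret $\tilde O(\sqrt K)$ for every Lipschitz weighting of the return quantiles. We show that its regret can be linear with five states, two actions and two steps, whichever optimal policy the planner returns. Among twice continuously differentiable weightings, this happens exactly for the non-concave ones. Rounding rewards to the best possible grid gives worst-case regret $\tilde\Theta(K^{2/3})$, while running the plan on the ranks of the rewards restores $\tilde O(\sqrt K)$. The lower bounds come from MDPs in which every optimal plan overfits the observed rewards.

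## 1 Introduction

Many objectives in risk-sensitive reinforcement learning have the form
$$\Phi(\pi)=\int_0^1F^\dagger_{Z^{(\pi)}}(\tau)\,dG(\tau),$$
where $F^\dagger_{Z^{(\pi)}}$ is the quantile function of the return of policy $\pi$ and $G$ weights the quantiles. Concave weightings give risk-averse objectives such as conditional value-at-risk (CVaR). Non-concave ones give trimmed means, prospect-theoretic objectives and risk-seeking objectives. For instance, $G(\tau)=\tau^2$ gives the expected maximum of two independent returns.

Bastani, Ma, Shen and Xu [1] proposed an upper confidence bound algorithm $\mathfrak A$ for all Lipschitz $G$, with unknown transitions and unknown reward distributions. Their main theorem gives it regret $\tilde O(\sqrt K)$ over $K$ episodes. They make planning finite by rounding rewards to a grid of width $\eta$, and regard a finer grid as costing only computation. We ask what the best regret bound for this method is.

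We find that the stated bound is false in general. For every non-concave $G\in C^2[0,1]$, there are MDPs with five states, two actions and two steps on which
$$\mathbb E[\operatorname{regret}(\mathfrak A)]=\Omega(K)$$
for every exact planner (Theorem 4.1). Rounding only partly helps. For one explicit 3-Lipschitz weighting, the rounded algorithm $\mathfrak A_\eta$ has worst-case expected regret
$$\tilde\Theta\Big(\min\big\{K,\ \eta K+\sqrt{K/\eta}\big\}\Big),$$
so no grid gives a rate below $K^{2/3}$ (Theorems 4.2 and 4.3).

The main difficulty is to rule out *every* planner. A planner could fail simply by acting badly after reward values that it has never seen, but that is easily avoided. We show that optimality forces harmful decisions on the values that it has seen.

In our simplest example, the agent receives one of $m$ equally likely rewards and then decides whether to gamble. It should gamble with overall probability about $5/6$. For most $i$, every optimal policy of the estimated MDP gambles after the $i$th reward with probability about
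$$\frac23+\frac{\nu_i}{6\mu_i}.$$
Here $\mu_i$ is the empirical frequency of that reward, and $\nu_i$ is another empirical frequency with true value $1/m$. This expression averages to $5/6$ under $\mu$. Under the true distribution, it has a bias of order $m/K$, which is constant when $m\asymp K$.

We also locate the gap in the analysis of [1] and show how to recover its rate. Its simulation lemma fails: two MDPs whose reward CDFs are within $\epsilon$ need not share any $o(\epsilon^{2/3})$-optimal policy (Theorem 3.3). The stated rate does hold for concave $G$, including CVaR, with a suitable planner. For every Lipschitz $G$, regret $\tilde O(\sqrt K)$ is attained by changing how the plan is executed (Theorem 4.3).

**Related work.** For CVaR, Wang, Kallus and Sun [2] proved a $\sqrt K$ minimax lower bound and sharper upper bounds, and Chen [3] removed a continuity assumption from their analysis. Chen et al. [4] obtained $\tilde O(\sqrt K)$ regret for general Lipschitz risk measures. The MDP results of all three papers assume known reward distributions, and the sample complexity results of Chávez and Li [5] use a given cost function. The effect studied here does not arise in those settings. We know of no earlier regret lower bound above $\sqrt K$ for the algorithm of [1].

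Plug-in methods are known to fail elsewhere. A unique empirical minimizer can overfit in high-dimensional stochastic convex optimization [6], and optimal controls need not be robust to weakly convergent models [7]. Our examples are tabular and have scalar rewards, whose CDFs are estimated at the parametric rate. Our result for concave $G$ uses the reduction to expected utility of [8, 9]. Our modified execution borrows the use of ranks in a held-out sample from conformal prediction [10].

## 2 Problem Formulation

**Markov decision process.** We use the setting of [1]. An MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $T$ and a known initial distribution. Action $a$ in state $s$ yields a reward $R(s,a)\in[0,1]$ and, independently, a next state drawn from $P(\cdot\mid s,a)$. Policies may be randomized and history-dependent.

**Objective.** The weighting $G$ is nondecreasing and $L$-Lipschitz, with $G(0)=0$ and $G(1)=1$. If the return of $\pi$ has CDF $F$, then (cf. [1, Lemma 5.1])
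$$\Phi(\pi)=T-\int_0^TG(F(x))\,dx. \tag{1}$$
Let $\Phi^*=\sup_\pi\Phi(\pi)$ and $\operatorname{gap}(\pi)=\Phi^*-\Phi(\pi)$. The regret is the sum of the gaps of the policies used in the $K$ episodes.

**Optimistic MDP.** Let $N(s,a)$ count the visits to $(s,a)$ before the current episode, and let $\tilde P$ and $F_{\tilde R}$ be the empirical transitions and reward CDFs. Given $\ell\ge0$, the *bonus* is
$$\epsilon(s,a)=\min\Big\{1,\sqrt{\ell/(2N(s,a))}\Big\},$$
with $\epsilon(s,a)=1$ if $N(s,a)=0$. The optimistic MDP $\hat{\mathcal M}$ has
$$\hat P(s'\mid s,a)=\big(\tilde P(s'\mid s,a)-\epsilon(s,a)\big)_+,\qquad F_{\hat R(s,a)}(r)=\big(F_{\tilde R(s,a)}(r)-\epsilon(s,a)\big)_+\quad(r<1).$$
The remaining reward mass is placed at $1$. The remaining transition mass goes to an extra absorbing state $s_\infty$ with reward $1$. Up to typographical corrections, this is the construction of [1], where $\ell$ is logarithmic in $SAK/\delta$ for failure probability $\delta$. Taking $\ell=0$ gives greedy planning in the empirical MDP.

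**Algorithms.** A *planner* is any rule that, given the data, returns an optimal policy of $\hat{\mathcal M}$, as in [1, Assumption 2.3]. Such a policy exists because $\hat{\mathcal M}$ has finitely many histories. In each episode, $\mathfrak A$ runs this policy in $\mathcal M$. For $1/\eta\in\mathbb N$, the algorithm $\mathfrak A_\eta$ first rounds every observed reward up to a multiple of $\eta$, and otherwise acts as $\mathfrak A$.

We use the standard counting bound (see [1, Appendix C.4])
$$\sum_{k=1}^K\sum_{t=1}^T\max\{1,N^{(k)}(s_{k,t},a_{k,t})\}^{-1/2}=O\big(TSA+\sqrt{SAKT}\big). \tag{2}$$
For a sequence $(a_i)$, we write $\Delta a_i=a_i-a_{i-1}$ and $\langle a\rangle=\frac1m\sum_{i=1}^ma_i$. The letter $c$ denotes a positive constant that may change between occurrences.

## 3 Optimal Policies in Two-Step MDPs

We now define our examples and show that their optimal policies can be determined one reward value at a time.

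**The MDPs.** Let $0=x_0<x_1<x_2\le1/4$, $x_3=1$ and $x_*\in\{x_0,x_1\}$. Let $y_i=y_0+i\sigma$ for $0\le i\le m$, where $1/4<y_0<y_m<3/4$ and $m\sigma<\min\{x_1,x_2-x_1\}$. The horizon is $T=2$, and the dynamics are as follows.

| State | Initial probability | Action | Reward | Next state |
|---|---|---|---|---|
| $s_u$ | $w$ | 1 | uniform on $\{y_1,\dots,y_m\}$ | $s_d$ |
| | | 0 (quit) | $0$ | $s_{\rm lo}$ |
| $s_v$ | $w'$ | 1 | uniform on $\{x_*+y_1,\dots,x_*+y_m\}$ | $s_{\rm lo}$ |
| | | 0 (quit) | $0$ | $s_{\rm lo}$ |
| $s_d$ | $0$ | 1 (gamble) | $0$ with probability $q$, else $x_2$ | $s_{\rm lo}$ |
| | | 0 | $x_1$ | $s_{\rm lo}$ |
| $s_{\rm lo}$ | $\tau_0$ | either | $0$ | $s_{\rm lo}$ |
| $s_{\rm hi}$ | $1-\tau_0-w-w'>0$ | either | $1$ | $s_{\rm hi}$ |

The last state ensures that the maximal return has positive probability, as required by [1, Assumption 2.1].

For a policy $\pi$, let $\pi_i$ be its probability of gambling after the history $(s_u,1,y_i,s_d)$. Let $p=\langle\pi\rangle$, and let $\chi$ be the probability that the policy quits. Replacing quitting by action 1 never raises the return CDF, and lowers it from $\tau_0+\chi$ to $\tau_0$ on $[0,y_0)$. Thus
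$$\text{removing quitting increases }\Phi\text{ by at least }y_0\big(G(\tau_0+\chi)-G(\tau_0)\big). \tag{3}$$

**A separable objective.** Fix a *model*, meaning either $\mathcal M$ or an optimistic MDP built from its samples. Fix a policy, and let only $\pi_1,\dots,\pi_m$ vary. Define the following quantities in the model:

- $wd_i$ is the probability of the history $(s_u,1,y_i,s_d)$, and $X_i=\sum_{l\le i}d_l\pi_l$.
- $\beta_j$ is the probability of reward $x_j$ at $(s_d,1)$ minus its probability at $(s_d,0)$. Thus $\sum_{j=0}^3\beta_j=0$.
- $F^0$ is the return CDF when every $\pi_i$ is set to zero.

The return CDF is then
$$F(x)=F^0(x)+w\sum_{j=0}^3\beta_j\sum_{i:\,x_j+y_i\le x}d_i\pi_i. \tag{4}$$
The *blocks* $I_j=[x_j+y_0,x_j+y_m]$ are disjoint, and the only possible returns in $I_j$ are the points $x_j+y_i$ with $i\ge1$. The other possible returns are $0$, $1$, $1+x_1$, $1+x_2$, $1+x_1+y_i$ and $2$.

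If $X_m$ is fixed, then so is $F$ outside the blocks. By (1),
$$\Phi=\text{const}-\sigma\sum_{i=1}^{m-1}h_i(X_i),\qquad h_i(X)=\sum_{j=0}^3G_j(\alpha_{ji}+w\beta_jX), \tag{5}$$
where $\alpha_{ji}=F^0(x_j+y_i)+wX_m\sum_{l<j}\beta_l$ for $0\le i\le m$. Here $G_j:\mathbb R\to\mathbb R$ is any function that agrees with $G$ on the values that $F$ can take on $I_j$. The remaining constraints are $X_0=0$ and $0\le\Delta X_i\le d_i$.

Suppose that the $G_j$ are $C^2$ and $\sum_j\beta_j^2\inf G_j''>0$. Then each $h_i$ is strongly convex, with a unique minimizer $z_i\in\mathbb R$. Subtracting $h_{i-1}'(z_{i-1})=0$ from $h_i'(z_i)=0$ and using the mean value theorem gives
$$\Delta z_i=-\frac{\sum_j\beta_j\kappa_{ji}\,\Delta\alpha_{ji}}{w\sum_j\beta_j^2\kappa_{ji}}, \tag{6}$$
where $\kappa_{ji}$ is a value of $G_j''$ and $\Delta\alpha_{ji}$ is the mass of $F^0$ at $x_j+y_i$.

The sequence $z$ may violate the constraints. The next lemma shows that violations have only a local effect.

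**Lemma 3.1.** *Suppose that the $h_i$ are strongly convex and that $X$ maximizes (5) given $X_m$. Reset $z_0=0$ and $z_m=X_m$. Call an interval $I\subseteq\{1,\dots,m\}$ infeasible if $\sum_{l\in I}\Delta z_l\notin[0,\sum_{l\in I}d_l]$. If none of $i-1,i,i+1$ lies in an infeasible interval, then $d_i\pi_i=\Delta z_i$.*

*Proof.* We show that $X_k=z_k$ for $k\in\{i-1,i\}$. We may assume $0<k<m$. Every interval that ends at $k$ or starts at $k+1$ is feasible. So, with $\bar d_l=\sum_{l'\le l}d_{l'}$, the sequence $Y_l=z_k+(\bar d_l-\bar d_k)_+$ satisfies $Y\ge z$. It also satisfies $0\le\Delta Y_l\le d_l$.

Hence $\min\{X,Y\}$ obeys the constraints and has the same endpoints as $X$. Each coordinate that changes moves toward $z_l$ without crossing it. If $X_k>z_k$, this strictly improves (5), a contradiction. If $X_k<z_k$, use $\max\{X,Y\}$ with $Y_l=z_k-(\bar d_k-\bar d_l)_+$. ∎

**Close models.** Let $\mu,\nu$ be probability vectors on $\{1,\dots,m\}$. We call the model and policy *$\lambda$-close to $(\mu,\nu)$* if
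$$\|\beta-(q,-1,1-q,0)\|_1\le\lambda,\qquad\|d-\mu\|_1\le\lambda,$$
and the distribution with CDF $F^0$ is within $\lambda$ in total variation of
$$\tau_0\delta_0+w\sum_i\mu_i\delta_{x_1+y_i}+w'\sum_i\nu_i\delta_{x_*+y_i}+(1-\tau_0-w-w')\delta_2.$$
The true MDP with a policy that never quits is $0$-close to the true reward probabilities.

**A weighting with a kink.** Define $G_\star$ by $G_\star(0)=0$ and
$$G_\star'(\tau)=\frac{g(15\tau)}{7.1},\qquad g(v)=\begin{cases}v,&0\le v<12,\\79-5v,&12<v\le15.\end{cases}$$
It is increasing and 3-Lipschitz, with $G_\star(1)=1$. It consists of two parabolas that meet at $4/5$.

For this weighting, we take $x_*=0$. Given a small $\theta>0$, we choose $q,\tau_0,w,w'$ to satisfy
$$\begin{aligned}q^2+1-5(1-q)^2&=\theta,& qw'&=(1-\theta/2)w,\\ \tau_0+w'+\tfrac{1+q}2w&=\tfrac45,& q\tau_0+\tfrac w2&=\tfrac{19q-7}{15}.\end{aligned} \tag{7}$$
At $\theta=0$, a solution is $q=1/2$ and $(\tau_0,w,w')=(1,4,8)/15$. The first equation has a simple root there, and the other three form a nonsingular linear system. So (7) has a solution within $O(\theta)$ of this one.

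Let $F_1$ be the constant value of $F$ between $I_0$ and $I_1$, and $F_2$ its value between $I_1$ and $I_2$.

**Lemma 3.2.** *There are absolute constants $c_1,c>0$ with the following property. Let $G=G_\star$, assume (7), and let the model and policy be $\lambda$-close to $(\mu,\nu)$. Suppose that $\theta$, $m\sigma$, $|x_1-0.13|$, $|x_2-0.23|$ and $\lambda/\theta$ are at most $c_1$.*

*(i) Move $(\pi_i)$ linearly toward the all-ones vector if $F_2>4/5$, or toward zero if $F_2<4/5$, until $F_2=4/5$. This increases the objective by at least $c$ times the distance moved by $X_m$.*

*(ii) If $F_2=4/5$, then $X_m=1/2+O(\lambda)$, and the $h_i$ can be taken quadratic with $h_i''\asymp\theta$. With $b=1/\theta-1/2$,*
$$|z_0|+|z_m-X_m|+\sum_i\Big|\Delta z_i-\frac{\mu_i}2-b(\mu_i-\nu_i)\Big|=O\Big(\frac\lambda\theta\big(1+b\|\mu-\nu\|_1\big)\Big).$$

*Proof.* (i) By (4), we have $15F_1=9+2X_m+O(c_1)$ and $15F_2=13-2X_m+O(c_1)$, so the path reaches $F_2=4/5$.

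Differentiate $\int G(F)$ along the path with respect to $X_m$. No $X_i$ moves faster than $X_m$, so the blocks contribute $O(m\sigma)$. The region to the right of $I_2$ contributes $O(|\beta_3|)=O(\lambda)$. Up to $O(c_1)$, the derivative is therefore a fixed positive multiple of
$$13g(15F_1)-10g(15F_2).$$
When $F_2>4/5$, this is at most $130-140+O(c_1)$. When $F_2<4/5$, it is at least $130-120-O(c_1)$. This proves (i).

(ii) We have $F_2=\tau_0+w'+w-w(1-q)X_m+O(\lambda)$, so (7) gives $X_m=1/2+O(\lambda)$. Since $F$ is monotone, it is at most $4/5$ on $I_0,I_1$ and at least $4/5$ on $I_2,I_3$. We may thus take $G_0=G_1$ to be the first parabola and $G_2=G_3$ the second.

Their second derivatives are proportional to $(1,1,-5,-5)$, and
$$\beta_0^2+\beta_1^2-5\beta_2^2-5\beta_3^2=\theta+O(\lambda).$$
Hence $h_i''\asymp\theta$. By (6) and (7), the vector $(\theta+O(\lambda))\Delta z$ is within $O(\lambda)$ in $\ell_1$ of
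$$\mu-(1-\theta/2)\nu=\theta\big(\mu/2+b(\mu-\nu)\big).$$
This bounds the sum in the claim.

Next, $(\alpha_{00},\alpha_{10},\alpha_{20})=(\tau_0,\frac45-\frac w2,\frac45)+O(\lambda)$. Up to $O(\lambda)$, the derivative $h_0'(0)$ is therefore proportional to
$$15q\tau_0-(12-15w/2)+19(1-q),$$
which vanishes by (7). So $z_0=O(\lambda/\theta)$, and summing the increments bounds $|z_m-X_m|$. ∎

In the true MDP without quitting, $F_2=4/5$ exactly when $p=1/2$. So for $G_\star$, (3) and part (i) give
$$\operatorname{gap}(\pi)\ge c\,(\chi+|p-1/2|). \tag{8}$$

**Nearby MDPs.** The same construction shows that good policies do not transfer between MDPs at a Lipschitz rate.

**Theorem 3.3.** *Let $G=G_\star$. There is $c>0$ such that, for every small $\epsilon>0$, there are two MDPs with $S=5$ and $A=T=2$ with the following properties. They differ only in one reward CDF, and by at most $\epsilon$ in supremum norm. Every policy has gap at least $c\epsilon^{2/3}$ in one of them.*

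The proof is in Appendix A. In contrast, [1, Lemma 5.3] would make an optimal policy of either MDP $O(\epsilon)$-optimal in the other. Its proof integrates by parts against $r\mapsto F_{Z_{t+1}^{(\pi)}(s',y+r)}(x-r)$ and treats this function as having total variation one. That can fail when the policy depends on the cumulative reward $y+r$.

## 4 Regret of the Upper Confidence Bound Algorithm

**Lower bounds.** Our two main results hold for every planner and for a wide range of bonuses.

**Theorem 4.1.** *Let $G\in C^2[0,1]$ be a weighting that is not concave. There is $c>0$ such that, for all large $K$, there is an MDP with $S=5$ and $A=T=2$ on which*
$$\mathbb E[\operatorname{regret}(\mathfrak A)]\ge cK$$
*for every planner and every $\ell\in[0,K^{1/4}]$.*

**Theorem 4.2.** *Let $G=G_\star$. There is $c>0$ such that the following holds for all large $K$. For every grid width $\eta$, planner and $\ell\in[0,K^{1/4}]$, there is an MDP with $S\le5$ and $A=T=2$ on which*
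$$\mathbb E[\operatorname{regret}(\mathfrak A_\eta)]\ge c\min\big\{K,\ \eta K+\sqrt{K/\eta}\big\}\ge cK^{2/3}.$$

These examples satisfy the assumptions of [1]. With $\delta=1/K$, [1, Theorem 4.1] would give $\mathfrak A$ expected regret $O(\sqrt{K\log K})$ on every MDP of this size, which our Theorem 4.1 contradicts.

**Execution on ranks.** The following variant, $\mathfrak A_{\rm rank}$, avoids these lower bounds. For each pair $(s,a)$, let $N'=\lfloor N(s,a)/2\rfloor$. In each episode:

1. Build $\hat{\mathcal M}$ from the first $N'$ odd-numbered visits to each pair, using $N'$ in the bonus. Compute an optimal policy by a fixed deterministic rule that depends only on $\hat{\mathcal M}$.
2. On receiving a reward at $(s,a)$, count the number $j$ of smaller rewards among the first $N'$ even-numbered visits. Ties are broken by independent uniform labels attached to all rewards.
3. Draw $V'$ uniformly from $[\frac j{N'+1},\frac{j+1}{N'+1}]$, and show the policy the reward $F^\dagger_{\hat R(s,a)}(V')$ in place of the real one.

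**Theorem 4.3.** *Let $\ell\ge\log(4S^2AK^2T^2)$ and $B=LT^{3/2}\sqrt{SAK\ell}$. The following hold on every MDP.*

*(a) If $G$ is concave, there is a planner for which $\mathbb E[\operatorname{regret}(\mathfrak A)]=O(SB)$.*

*(b) For every $G$ and every planner, $\mathbb E[\operatorname{regret}(\mathfrak A_\eta)]\le T\eta K+O\big((S+\eta^{-1/2})B\big)$.*

*(c) For every $G$, $\mathbb E[\operatorname{regret}(\mathfrak A_{\rm rank})]=O\big(\sqrt{S^2+SA+T}\cdot B\big)$.*

The proof is in Appendix B. Part (a) has the order stated in [1]. So for $G\in C^2[0,1]$, some planner attains that bound if and only if $G$ is concave. Part (b) matches Theorem 4.2 at every $\eta$, up to logarithms. Part (c) shows that the lower bounds are properties of the algorithm and that the minimax rate in $K$ remains $\tilde\Theta(\sqrt K)$. We have not optimized the dependence on $S$, $A$ and $T$.

## 5 Proof of Theorems 4.1 and 4.2

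We first show that in many episodes the empirical reward frequencies fluctuate by a typical amount (Lemma 5.1), and that optimism changes the model by much less (Lemma 5.2). We then show that a policy which tracks these fluctuations gambles with different probabilities in $\hat{\mathcal M}$ and $\mathcal M$ (Lemma 5.3). Finally, we check that every optimal policy of $\hat{\mathcal M}$ tracks them, whereas a small gap requires the two probabilities to agree.

Let $n=wK$ and $\omega=\sqrt{m/n}$. In both applications, $w$ is bounded below by a constant, and
$$w'\ge w/4,\qquad m=\Omega(K^{1/3}),\qquad\omega^2\le10^{-3}.$$
In particular, $K^{-3/8}=o(\omega)$. From now on, $\mu$ and $\nu$ are the empirical reward frequencies at $(s_u,1)$ and $(s_v,1)$. We set
$$\xi_i=m\mu_i-1,\qquad\zeta_i=m\nu_i-1,\qquad f_i=|\xi_i|+|\zeta_i|.$$

The *key pairs* are $(s_u,1)$, $(s_v,1)$, $(s_d,0)$ and $(s_d,1)$. An episode is *active* if its policy visits each key pair with probability at least $w/20$ in $\mathcal M$. It is *regular* if it is inactive or if all of the following hold:

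- (R1) Each key pair has count at least $n/1000$.
- (R2) The expected sum of the bonuses along the episode in $\mathcal M$ is at most $CK^{-3/8}$.
- (R3) The empirical estimate of $q$ has error at most $K^{-3/8}$.
- (R4) $\langle\xi(\xi-\zeta)\rangle\ge\omega^2/4$ and $\langle f^4\rangle\le C\omega^4$.

**Lemma 5.1.** *For a suitable absolute constant $C$ and all large $K$, the expected number of regular episodes is at least $K/2$.*

*Proof.* At most $n/1000+1$ episodes visit a given key pair while its count is below $n/1000$. So the expected number of active episodes that violate (R1) is at most
$$4\cdot(20/w)(n/1000+1)=0.08K+O(1).$$
Since $\ell\le K^{1/4}$, (2) bounds the total bonus by $O(K^{5/8})$. By Markov's inequality, the expected number of episodes that violate (R2) is at most $K/10$ when $C$ is large.

For the other conditions, draw an i.i.d. sequence of samples for each pair in advance. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, condition (R3) holds at all counts in $[n/1000,K]$ and at most $2n$ episodes start in $s_u$.

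Fix counts $N_u\in[n/1000,2n]$ and $N_v\in[n/1000,K]$. Replace the numbers of occurrences of the reward values by independent Poisson variables with means $N_u/m\ge1$ and $N_v/m\ge1$, still dividing by $N_u$ and $N_v$ to define $\mu$ and $\nu$. Then $\xi_i/\omega$ and $\zeta_i/\omega$ are independent and centered, and their moments of each fixed order are bounded by absolute constants. Also,
$$\mathbb E[\xi_i(\xi_i-\zeta_i)]=m/N_u\ge\omega^2/2.$$
An average of $m$ independent variables with bounded 24th moments has 24th central moment $O(m^{-12})$. Hence (R4) fails with probability $O(m^{-12})=O(K^{-4})$.

Conditioning on the two totals recovers the actual distribution and costs a factor $O(K)$. A union bound over $O(K^2)$ pairs of counts leaves failure probability $o(1)$. ∎

To prove the theorems, we show that for large $K$ every regular episode has gap at least $c\omega$. If this were false, there would be a sequence of instances with $K\to\infty$, each with a regular episode of gap $o(\omega)$. All limits below are along such a sequence.

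**Lemma 5.2.** *In a regular, active episode with $\chi=o(\omega)$, the model $\hat{\mathcal M}$ and the policy are $o(\omega)$-close to $(\mu,\nu)$.*

*Proof.* By (R1), each key pair has bonus $O(K^{-3/8})=o(\omega)$. With (R3) and $\chi=o(\omega)$, this gives the conditions on $\beta$ and $d$. For $F^0$, note that $s_{\rm hi}$ yields return $2$ in both models. It remains to control the bonuses at $s_{\rm lo}$.

On paths that start at $s_{\rm lo}$, their effect is $O(K^{-3/8})$ by (R2). For paths through $s_v$, let $a_i\in[0,1]$ be the mean bonus of the action taken after reward $x_*+y_i$. Since the episode is active, (R2) gives $\langle a\rangle=O(K^{-3/8})$. The effect in $\hat{\mathcal M}$ is at most
$$\sum_i\nu_ia_i\le\langle a\rangle+\langle\zeta^2\rangle^{1/2}\langle a\rangle^{1/2}=o(\omega).\qquad∎$$

The next lemma quantifies the overfitting. The quantities $d$, $X$ and $z$ now refer to $\hat{\mathcal M}$.

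**Lemma 5.3.** *There is an absolute constant $\gamma_0\in(0,1/200]$ with the following property. Let $\bar\pi\in[1/6,5/6]$, $|b|\ge1/6$ and $\gamma=|b|\omega\le\gamma_0$. Suppose that (R4) holds, the $h_i$ are strongly convex, and $X$ maximizes (5) given $X_m$. If $\|d-\mu\|_1\le\gamma^6\omega$ and*
$$|z_0|+|z_m-X_m|+\sum_i|\Delta z_i-\bar\pi\mu_i-b(\mu_i-\nu_i)|\le\gamma^6, \tag{9}$$
*then $|X_m-p|\ge\gamma\omega/8$.*

*Proof.* All implied constants are absolute. Note that $\omega\le6\gamma$. Reset $z_0=0$ and $z_m=X_m$, and let
$$e_i=m|d_i-\mu_i|+m|\Delta z_i-\bar\pi\mu_i-b(\mu_i-\nu_i)|.$$
Then $\langle e\rangle\le2\gamma^6$.

**Exceptional indices.** Both $m\Delta z_i$ and $m(d_i-\Delta z_i)$ are at least $1/6-7|b|f_i-e_i$. So on an infeasible interval, the average of $84|b|f_i$ or of $12e_i$ exceeds $1$. By Jensen's inequality, the average of $(84|b|f_i)^4+12e_i$ then exceeds $1$.

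A minimal family of infeasible intervals covering their union contains each index at most twice. The union therefore has size at most
$$2\sum_i\big((84|b|f_i)^4+12e_i\big)=O(\gamma^4m).$$
Let $\mathcal X$ consist of this union, its neighbors, and the indices with $e_i>\gamma^2$ or $f_i>1/2$. By Markov's inequality, $|\mathcal X|=O(\gamma^4m)$.

**Other indices.** Let $\rho_i=\pi_i-\bar\pi$. For $i\notin\mathcal X$, Lemma 3.1 gives $d_i\pi_i=\Delta z_i$, and hence
$$|(1+\xi_i)\rho_i-b(\xi_i-\zeta_i)|\le e_i\le\gamma^2.$$
Since $f_i\le1/2$, we get $|\rho_i|\le2(|b|f_i+\gamma^2)$. It follows that
$$|\rho_i-b(\xi_i-\zeta_i)|\le2\gamma^2+2|b|f_i^2.$$

**The bias.** Using $|\rho_i|\le1$ on $\mathcal X$, and then Hölder's inequality and (R4), we have
$$\big|\langle\xi\rho\rangle-b\langle\xi(\xi-\zeta)\rangle\big|\le\big\langle2\gamma^2f+2|b|f^3\big\rangle+\big\langle\mathbf 1_{\mathcal X}(f+|b|f^2)\big\rangle=O(\gamma^2\omega).$$
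By (R4), $|b|\langle\xi(\xi-\zeta)\rangle\ge\gamma\omega/4$. Since $\langle\xi\rangle=0$, we have $\langle\xi\rho\rangle=\sum_i\mu_i\pi_i-p$, which is within $\gamma^6\omega$ of $X_m-p$. Thus $|X_m-p|\ge\gamma\omega/4-O(\gamma^2\omega)$, and it suffices to take $\gamma_0$ small. ∎

### 5.1 Proof of Theorem 4.1

**Parameters.** Choose $\tau_0\in(0,1)$ with $\kappa=G''(\tau_0)>0$. Since $G'\ge0$, we have $G'(\tau_0)>0$. Let $\vartheta>0$ be a small absolute constant, fixed below. Choose $w$ so small that $J=[\tau_0-w,\tau_0+2w]$ lies in $(0,1)$, and that $G'>0$ and $|G''-\kappa|\le\vartheta\kappa$ on $J$. Set
$$w'=\tfrac w4,\quad q=\tfrac12,\quad x_2=\tfrac14,\quad x_*=x_1,\quad y_0=\tfrac12,\quad\sigma=K^{-2},\quad m=\lfloor36\gamma_0^2n\rfloor.$$
Thus $\omega\le6\gamma_0$, $\omega\to6\gamma_0$ and $m\sigma\to0$. Choose $x_1\in(0,x_2)$ so that
$$x_1G'(\tau_0+5w/12)=(x_2-x_1)G'(\tau_0+5w/6).$$
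The function
$$\psi(p)=x_1G(\tau_0+wp/2)+(x_2-x_1)G(\tau_0+5w/4-wp/2)$$
is then strictly convex on $[0,1]$ and is minimized at $5/6$.

**The two probabilities agree.** Suppose that a sequence of regular episodes has gap $o(1)$. By (3), $\chi\to0$. For policies that never quit, (4) gives $\Phi=\text{const}-\psi(p)+o(1)$ uniformly. Hence $p\to5/6$.

The episodes are therefore eventually active, and Lemma 5.2 applies. As the $\pi_i$ vary, the objective in $\hat{\mathcal M}$ is $\text{const}-\psi(X_m)+o(1)$, and $X_m$ ranges over $[0,1-o(1)]$. The policy is optimal in $\hat{\mathcal M}$, so $X_m\to5/6$ as well.

**The policy overfits.** On $I_0,I_1,I_2$, the CDF in $\hat{\mathcal M}$ lies in $J$ for every choice of the $\pi_i$. Take $G_0=G_1=G_2$ to be a $C^2$ extension of $G|_J$ whose second derivative stays within $\vartheta\kappa$ of $\kappa$. Take $G_3$ to be a $C^2$ extension of $G$ with bounded second derivative.

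Since $\beta\to(\frac12,-1,\frac12,0)$, we have $h_i''=w^2\kappa(3/2+O(\vartheta)+o(1))>0$. By (6) and Lemma 5.2,
$$\sum_i\big|\Delta z_i-\tfrac23(\mu_i+\nu_i/4)\big|=O(\vartheta)+o(1).$$
Moreover, $\alpha_{j0}\to\tau_0+5wj/12$ for $j=0,1,2$, so
$$h_0'(0)=w\Big[\tfrac12G'(\tau_0)-G'\big(\tau_0+\tfrac{5w}{12}\big)+\tfrac12G'\big(\tau_0+\tfrac{5w}6\big)\Big]+o(1)=O(\vartheta\kappa w^2)+o(1).$$
Hence $z_0=O(\vartheta)+o(1)$. Summing the increments gives the same bound on $z_m-X_m$.

The constants in $O(\vartheta)$ are absolute, and
$$\tfrac23(\mu_i+\nu_i/4)=\tfrac56\mu_i-\tfrac16(\mu_i-\nu_i).$$
So for small enough $\vartheta$, (9) eventually holds with $\bar\pi=5/6$, $b=-1/6$ and $\gamma\to\gamma_0$. Lemma 5.3 then keeps $|X_m-p|$ bounded away from zero, a contradiction.

Thus, for large $K$, every regular episode has gap at least a positive constant. Lemma 5.1 completes the proof. ∎

### 5.2 Proof of Theorem 4.2

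**Coarse grids.** Suppose $\eta>K^{-1/3}$. It suffices to prove regret $\Omega(\eta K)$. Start with equal probability in $s_{\rm hi}$ or in a state whose two actions pay $\eta$ and $\eta/2$ and lead to $s_{\rm lo}$. The two assignments of these rewards to the actions look identical after rounding.

If a policy takes the first action with probability $a$, its gaps in the two MDPs sum to
$$\tfrac\eta2\big[G_\star(a/2)+G_\star((1-a)/2)\big]\ge\tfrac\eta2G_\star(1/4).$$
So the expected regret is $\Omega(\eta K)$ in one of them.

**Fine grids.** Suppose $\eta\le K^{-1/3}$. For a small absolute constant $c_0$, set
$$m=\lfloor c_0\min\{K,1/\eta\}\rfloor,\qquad\sigma=\eta,\qquad\theta=\frac4{\gamma_0}\sqrt{m/K},$$
and choose the probabilities by (7). Let $y_0,x_1,x_2$ be the multiples of $\eta$ nearest to $0.5$, $0.13$ and $0.23$. All rewards lie on the grid, so $\mathfrak A_\eta$ acts as $\mathfrak A$.

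For small $c_0$ and large $K$, the conditions of Lemma 3.2 on $\theta,m\sigma,x_1,x_2$ hold. Also $\theta\asymp\omega$, and $b=1/\theta-1/2\ge1/6$ satisfies
$$\gamma=b\omega=\frac{(1-\theta/2)\gamma_0}{4\sqrt w}\in[\gamma_0/4,\gamma_0].$$

Suppose that a sequence of regular episodes has gap $o(\omega)$. By (8), $\chi=o(\omega)$ and $p=1/2+o(\omega)$. The episodes are eventually active, so Lemma 5.2 gives closeness with $\lambda=o(\omega)=o(\theta)$.

The policy is optimal in $\hat{\mathcal M}$, so Lemma 3.2(i) forces $F_2=4/5$ there. Part (ii) then gives $X_m=1/2+o(\omega)$. Since $b\|\mu-\nu\|_1\le b\langle f\rangle=O(1)$, it also shows that the left side of (9) is $o(1)$ for $\bar\pi=1/2$. Lemma 5.3 now gives $|X_m-p|\ge\gamma_0\omega/32$, a contradiction.

Thus, for large $K$, every regular episode has gap $\Omega(\omega)$, uniformly in $\eta$, $\ell$ and the planner. By Lemma 5.1, the expected regret is
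$$\Omega(\omega K)=\Omega\big(\min\{K,\sqrt{K/\eta}\}\big).$$
Since $\eta K\le\sqrt{K/\eta}$ in this case, the theorem follows. ∎

## 6 Conclusion

Exact planning in an optimistic MDP can overfit the reward samples even when the MDP has constant size. For $C^2$ weightings, concavity separates $\tilde O(\sqrt K)$ regret from linear regret. Over all Lipschitz weightings, rounding the rewards gives the exponent $2/3$, and execution on ranks recovers $1/2$. Our regret lower bounds concern exact planners, and the hard MDPs depend on $K$. Two open problems are to classify the non-smooth weightings and to determine the rates attainable by regularized approximate planners.

## References

[1] O. Bastani, Y. J. Ma, E. Shen and W. Xu. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022. arXiv:2210.05650.

[2] K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023. arXiv:2302.03201.

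[3] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[4] Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.

[5] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[6] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

[7] A. D. Kara and S. Yüksel. Robustness to incorrect system models in stochastic control. *SIAM Journal on Control and Optimization*, 58, 2020.

[8] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

[9] N. Bäuerle and A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. arXiv:2012.04521, 2020.

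[10] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Proof of Theorem 3.3

Use (7) with a fixed small $\theta$, and let $b=1/\theta-1/2$. Take $y_0=0.5$, $x_1=0.13$, $x_2=0.23$, an even $m$, and $\sigma=c_1/m$. Define $\mathcal M_\pm$ by replacing the uniform reward probabilities at $(s_u,1)$ and $(s_v,1)$ with
$$\mu_i^\pm=\frac{1\pm(-1)^im^{-2}}m,\qquad\nu_i=\frac{1-(-1)^i/(4b)}m.$$
The reward CDFs differ by at most $2m^{-3}$. It suffices to show that every policy has gap $\Omega(m^{-2})$ in one of the two MDPs, since we can then take the least even $m$ with $2m^{-3}\le\epsilon$.

Suppose instead that a sequence of policies has gap $o(m^{-2})$ in both. The proof of (8) did not use uniformity, so
$$p^\pm:=\sum_i\mu_i^\pm\pi_i=\tfrac12+o(m^{-2}). \tag{10}$$
In $\mathcal M_+$, remove quitting and apply Lemma 3.2(i). This does not increase the gap, changes each $\pi_i$ by $o(1)$, and makes $X_m=1/2$.

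Lemma 3.2(ii) with $\lambda=0$ gives $z_0=0$, $z_m=1/2$ and
$$m\Delta z_i=\tfrac12+\tfrac14(-1)^i+O(m^{-2}).$$
So $z$ satisfies the constraints, and comparing $X$ with $z$ in (5) shows that the gap is at least $(c/m)\sum_i(X_i-z_i)^2$. Therefore
$$\big\langle(m\Delta X-m\Delta z)^2\big\rangle\le4m\sum_i(X_i-z_i)^2=o(1).$$
Since $m\Delta X_i=\pi_i+o(1)$ uniformly in $i$, we get $\frac1m\sum_i(-1)^i\pi_i\to1/4$. Hence
$$p^+-p^-=2m^{-3}\sum_i(-1)^i\pi_i\sim m^{-2}/2,$$
which contradicts (10). ∎

## B Proof of Theorem 4.3

**Confidence event.** Consider the event that $\|F_{\tilde R}-F_R\|_\infty\le\epsilon$ and $\|\tilde P-P\|_\infty\le\epsilon$ at every pair and every count up to $KT$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) and Hoeffding inequalities, it fails with probability at most
$$SAKT(2+2S)e^{-\ell}\le1/(KT).$$
We work on this event and on further events that fail with probability $O(1/(KT))$. Failures contribute $O(1)$ to the expected regret. On the event, $\|\hat P-P\|_1=O(S\epsilon)$ and $\|F_{\hat R}-F_R\|_\infty\le2\epsilon$.

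**Optimism.** We show that the optimal value $\hat\Phi^*$ of $\hat{\mathcal M}$ is at least $\Phi^*$. We have $F_{\hat R}\le F_R$, and $\hat P\le P$ away from $s_\infty$. A policy in $\hat{\mathcal M}$ can therefore simulate any policy in $\mathcal M$ as follows.

On receiving $\hat r$, it draws a simulated reward $r\le\hat r$ from the monotone coupling of the two reward distributions. It copies the next state unless that state is $s_\infty$. In that case, it draws a state from the normalized measure $P-\hat P$ on the original states and simulates the remaining steps internally. The simulated trajectory has the correct distribution, and the actual return is at least the simulated one. Internal randomness can be absorbed into a history-dependent policy by conditioning on the observed history. Thus $\hat\Phi^*\ge\Phi^*$.

**Summation.** Suppose that, for some $\Gamma\ge1$, every episode satisfies
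$$\hat\Phi^*-\Phi(\pi)=O\Big(\Gamma LT\cdot\mathbb E_\pi\sum_{t=1}^T\epsilon(s_t,a_t)\Big). \tag{11}$$
Then the expected regret is $O(\Gamma B)$. If $K\ge TSA$, this follows from optimism and (2). Otherwise, the regret is at most $TK\le B$. It remains to prove (11) in each case.

**Part (a).** Let $\hat F$ be the return CDF of an optimal policy in $\hat{\mathcal M}$. Let $\varphi(x)\in[0,L]$ be the right derivative of $G$ at $\hat F(x)$, or the left derivative if $\hat F(x)=1$. Set $U(y)=\int_0^y\varphi$. By concavity and (1), every return CDF $F$ has objective value at least
$$\hat\Phi^*+\mathbb E_FU-\mathbb E_{\hat F}U. \tag{12}$$

The planner maximizes the expected value of $U$ in $\hat{\mathcal M}$ by backward induction:
$$V_{T+1}(s,y)=U(y),\qquad V_t(s,y)=\max_a\hat{\mathbb E}\big[V_{t+1}(s',y+r)\mid s,a\big].$$
It returns a policy that is greedy at every cumulative reward $y\in[0,t-1]$. By (12), this policy is optimal in $\hat{\mathcal M}$.

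Each $V_t(s,\cdot)$ is nondecreasing with values in $[0,LT]$. Integration by parts therefore shows that its one-step expectations in $\hat{\mathcal M}$ and $\mathcal M$ differ by $O(LTS\epsilon)$. Telescoping along the trajectory in $\mathcal M$ and applying (12) gives (11) with $\Gamma=S$.

**Part (b).** Let $\mathcal M_\eta$ be the MDP with rounded rewards. Its optimal value is at least $\Phi^*$, by the same simulation argument. A real return is at least the rounded return minus $T\eta$. So the regret is at most $T\eta K$ plus the regret of $\mathfrak A$ on $\mathcal M_\eta$.

Rewards in $\mathcal M_\eta$ take at most $1/\eta+1$ values. Hoeffding's inequality and a union bound over sets of values show that their empirical distributions have total variation error $O(\eta^{-1/2}\epsilon)$. For any policy, the total variation distance between the two trajectory distributions is at most the expected sum of the one-step distances. With (1), this gives (11) for $\mathcal M_\eta$ with $\Gamma=S+\eta^{-1/2}$.

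**Part (c).** Here the confidence event refers to the odd-numbered samples. Halving the counts changes (2) by a constant factor. Let $Z$ be the real return, $Z'$ the sum of the rewards shown to the policy, and $\hat Z$ the policy's return in $\hat{\mathcal M}$. We compare $Z$ with $Z'$, and then $Z'$ with $\hat Z$.

Using its tie-breaking label, each reward can be written as $r=F_R^\dagger(V)$ with $V$ uniform, so that ranks of rewards are ranks of the variables $V$. By DKW for the even-numbered samples,
$$|V'-V|\le\epsilon+1/(N'+1)\le2\epsilon.$$
Let $r'$ be the shown reward. If $r\le x<r'$, then $V\le F_R(x)$ and $V'>F_{\hat R}(x)\ge F_R(x)-2\epsilon$. This has probability at most $4\epsilon$, so $\mathbb E(r'-r)_+\le4\epsilon$. By (1), the objective value of $Z'$ exceeds that of $Z$ by at most
$$L\,\mathbb E(Z'-Z)_+\le4L\,\mathbb E\sum_t\epsilon(s_t,a_t). \tag{13}$$

Next, let $Q_j$ be the distribution of the shown reward given rank $j$. The reward distribution in $\hat{\mathcal M}$ is $\frac1{N'+1}\sum_jQ_j$. Given the data, the shown reward has distribution $\sum_jW_jQ_j$, where $W_0,\dots,W_{N'}$ are the spacings of the even-numbered variables $V$.

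For a fixed count, these spacings are distributed as independent standard exponentials divided by their sum. Bernstein's inequality for the numerator and denominator gives, for any fixed function $\phi$ with values in $[0,1]$,
$$\mathbb P\Big(\Big|\sum_j\big(W_j-\tfrac1{N'+1}\big)\,\mathbb E_{Q_j}\phi\Big|>u\Big)\le4e^{-cN'u^2}. \tag{14}$$

Fix the vector of counts and the odd-numbered samples. They determine $\hat{\mathcal M}$ and the planned policy, and are independent of the spacings. For each shown history, action and threshold $x$, let $\phi(r')$ be the probability that the total is at most $x$ if the next reward is $r'$ and play continues in $\hat{\mathcal M}$.

There are at most $(KT+1)^{SA}$ count vectors. Shown rewards lie in the finite supports of $\hat{\mathcal M}$, so each count vector gives at most $(2SAKT)^{O(T)}$ such functions. By a union bound, all the deviations in (14) are $O(\sqrt{SA+T}\,\epsilon)$, except with probability $O(1/(KT))$.

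Telescoping along the shown trajectory and including the transition errors, we obtain
$$\|F_{Z'}-F_{\hat Z}\|_\infty=O\Big(\big(S+\sqrt{SA+T}\big)\,\mathbb E\sum_t\epsilon(s_t,a_t)\Big).$$
Together with (1) and (13), this gives (11) with $\Gamma=\sqrt{S^2+SA+T}$. ∎
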